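# The Barrier Algorithm is Universal on Polytopes but is Not Dimension-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Leith proved that Lazy Online Gradient Descent is universal on polytopes, with bounds independent of the dimension. They asked whether the Barrier algorithm, which has one weighted entropy term per facet, is also universal, and how its bounds compare. We show it is universal for every choice of weights. However, on some $d$-dimensional polytopes every choice of weights has $\Omega(\sqrt{d\log d})$ times the regret of Gradient Descent. This is sharp: weights computed by linear programming match the lower bound. Nearly the same loss occurs on polytopes with only $O(d\log^2 d)$ facets, even if the entropy terms are replaced by arbitrary convex functions. For centrally symmetric polytopes with $F$ facets the worst-case factor drops to $\Theta(\sqrt{\log F})$.

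## 1 Introduction

An online algorithm is *universal* if it has $O(\sqrt N)$ regret against all cost sequences and bounded pseudo-regret against i.i.d ones. Anderson and Leith (2020) prove this for Lazy Online Gradient Descent on any polytope. Their bounds are $3LD\sqrt N$ and $O(L^2D^2/\Delta)$, where $L$ bounds the Euclidean norm of the costs, $D$ is the diameter and $\Delta$ is the suboptimality gap. Running Hedge on the $V$ vertices gives the larger bounds $O(LD\sqrt{N\log V})$ and $O(L^2D^2\log (V)/\Delta)$, and is usually too expensive.

Their Section 6.1 proposes a third method. The Barrier algorithm generalises Hedge through the facets, which are often far fewer than the vertices. They leave open whether it is universal and how it compares with the other two, and suggest its weights should be tuned to the shape of the domain.

This paper finds how much tuning can achieve. Put
$$\Gamma=\min\{d,\log V\}\,\log d .$$
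Over polytopes of dimension $d$ with at most $V\ge 2d$ vertices, the best-tuned Barrier algorithm has worst-case regret $\Theta(LD\sqrt{\Gamma N})$ once $N\ge d^4$. Subject to that regret, the best possible pseudo-regret guarantee is $\Theta(L^2D^2\Gamma/\Delta)$.

The analogy with Hedge suggests a further bound $O(LD\sqrt{N\log F})$ in terms of the number $F$ of facets. This is true for centrally symmetric polytopes. For general polytopes it fails by an exponential margin, and $\log F$ must be replaced by $F$ up to logarithmic factors. The failure applies to every regulariser that treats the facets separately, including Tsallis entropies, logarithmic barriers and their hybrids.

### 1.1 Related Work

On the simplex, Barrier with equal weights is Hedge, which Mourtada and Gaïffas (2019) proved universal. Entropies of the coordinates are used on the Birkhoff polytope by Helmbold and Warmuth (2009), and on other combinatorial polytopes in the Component Hedge algorithm of Koolen, Warmuth and Kivinen (2010). To our knowledge neither universality nor the optimal tuning was known for general polytopes.

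Srebro, Sridharan and Tewari (2011) and Gatmiry, Schneider and Jegelka (2024) show that some regulariser is near-optimal on every symmetric domain. Several papers give lower bounds for restricted families.

- Audibert, Bubeck and Lugosi (2014) and Fan et al. (2025) treat Hedge on the vertices.
- Levy and Duchi (2019) treat quadratic regularisers.
- Gupta, Moondra and Singh (2026) compare standard mirror maps with block norms.
- Closest in spirit, Johnson et al. (2025) show no fixed coordinate-separable regulariser is optimal on $\ell_p$-balls for both $N<d$ and $N\ge d$.

Our lower bounds hold at a single horizon, and each facet's term may be tuned to that horizon and to the domain.

We borrow several techniques. Testing a regulariser with one constant and one alternating cost sequence is standard; see for example Audibert et al. Our i.i.d analysis starts from the decomposition Weed (2018) uses for entropic linear programming, a subject studied earlier by Cominetti and San Martín (1994). Weed's rate involves the $\ell_1$-radius of the feasible set, and Lemma 8 removes that dependence. Deriving concentration from a regret bound follows Rakhlin and Sridharan (2017). The semidefinite rounding for symmetric polytopes is that of Nemirovski, Roos and Terlaky (1999).

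### 1.2 Summary and Contribution

Section 2 proves the two main lower bounds. Theorem 2 gives regret $\Omega(LD\sqrt{\Gamma N})$ for all weights. Theorem 3 gives $\Omega(LD\sqrt{Nd/\log d})$ with few facets and arbitrary facet functions.

Section 3 shows Theorem 2 is sharp. Theorem 4 says the pseudo-regret coefficient is at most a constant times the square of the true worst-case coefficient, for all weights and with several optimal vertices allowed. Theorem 5 constructs good weights, and Theorem 6 is the matching pseudo-regret lower bound.

Section 4 treats symmetric polytopes and some standard examples. Sections 5 and 6 cover intrinsic bounds on the costs. Section 7 discusses computation and what remains open.

## Terminology and Problem Setup

The domain is a polytope $\mathcal P=\{x\in\mathbb R^d:\phi_j(x)\ge0 \text{ for } j\le F\}$ with nonempty interior. There is one affine function $\phi_j$ for each facet. We call $\phi_j(x)$ a *slack* and write $u_j$ for its gradient. A polytope lying in a proper affine subspace is treated by identifying its affine hull isometrically with $\mathbb R^d$. The Euclidean norm is $\|\cdot\|$, and $c,C$ are positive absolute constants that may change from line to line.

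The costs $b_1,b_2,\ldots$ lie in an origin-symmetric convex body $\mathcal C$. Unless stated otherwise $\mathcal C$ is the Euclidean ball of radius $L$. Write $\|h\|_{\mathcal C}=\max_{b\in\mathcal C}b\cdot h$ and $S_n=b_1+\dots+b_n$. The *worst-case regret* of an algorithm with actions $x_n$ is
$$R_N=\sup_{b_1,\ldots,b_N\in\mathcal C}\ \max_{y\in\mathcal P}\ \sum_{n=1}^N b_n\cdot(x_n-y).$$
It is nondecreasing in $N$, since we can append zero costs.

For i.i.d costs $a_n\in\mathcal C$ with mean $a$, the *pseudo-regret* is $\mathbb E\sum_{n\ge1}a\cdot(x_n-v^*)$, where $v^*$ minimises $a\cdot x$ on $\mathcal P$. We assume some vertex is suboptimal. The gap $\Delta$ is the least positive value of $a\cdot(v-v^*)$ over vertices $v$.

### The Barrier Algorithm

Let $\mathrm{kl}(s,t)=s\log(s/t)-s+t$. A *choice of weights* consists of numbers $\eta_j\ge0$ and an interior base point $x_1$ for which
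$$\psi(x)=\sum_{j}\eta_j\,\mathrm{kl}\big(\phi_j(x),\phi_j(x_1)\big)\tag{1}$$
is strictly convex.

> **Algorithm 1 (Barrier).** Play $x_1$ on the first turn. For $n\ge1$ play
> $$x_{n+1}=\operatorname*{argmin}_{x\in\mathcal P}\ \big(\sqrt n\,\psi(x)+S_n\cdot x\big).$$

Anderson and Leith write the regulariser as $\sum_j\eta_j\phi_j\log\phi_j$ with all $\eta_j>0$. That function has an interior minimiser $x_1$, and subtracting its minimum gives (1). Conversely (1) takes their form, up to a constant, if we scale the slacks so that $\phi_j(x_1)=1/e$. Zero weights can be replaced by tiny positive ones in all our upper bounds. They also allow any first action, which affects only one turn.

Define $H=\max_{\mathcal P}\psi$, and let $\mu$ be the largest number such that
$$h^{T}\nabla^2\psi(x)h=\sum_j\eta_j\frac{(u_j\cdot h)^2}{\phi_j(x)}\ \ge\ \mu\|h\|_{\mathcal C}^2$$
for all $h$ and all interior $x$. The following bound is standard and is proved in Appendix C.

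**Theorem 1.** *For any $\mathcal C$, Algorithm 1 has $R_N\le K\sqrt N$ for $K=H+1/\mu$. Multiplying all weights by a suitable constant makes $K^2=4H/\mu$.*

The lower bounds cover a wider class of algorithms.

- A *regulariser* is a lower semicontinuous convex function $\psi:\mathcal P\to\mathbb R\cup\{\infty\}$ that is finite on the interior and strictly convex where finite.
- It is *separable* if $\psi=\sum_j f_j\circ\phi_j$, with each $f_j$ convex and finite on the interior of the interval $\phi_j(\mathcal P)$.
- A *schedule* is a positive nondecreasing sequence $\lambda_n$ with $\lambda_n/n$ nonincreasing, for example $\sqrt n$ or a constant.

The corresponding algorithm plays $x_1=\operatorname{argmin}\psi$ and $x_{n+1}=\operatorname{argmin}(\lambda_n\psi(x)+S_n\cdot x)$.

## 2 Lower Bounds for the Barrier Algorithm

**Theorem 2.** *Let $d\ge32$ and $V\ge2d$. There is a polytope of dimension $d$ with at most $V$ vertices on which every choice of weights and every schedule gives*
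$$R_N\ge c\,LD\sqrt{\Gamma N}\qquad\text{for all }N\ge d^4.$$

**Theorem 3.** *There are polytopes of arbitrarily large dimension $d$, with $O(d\log^2d)$ facets, on which every separable regulariser and every schedule gives*
$$R_N\ge c\,LD\sqrt{\frac{dN}{\log d}}\qquad\text{for all }N\ge d^4.$$

By scaling we take $L=1$. The proofs need some terminology. Call $p$ *$\rho$-deep* if $p+h\in\mathcal P$ whenever $\|h\|_{\mathcal C}\le\rho$. Write
$$\psi''_\tau(p;h)=\frac{\psi(p+\tau h)+\psi(p-\tau h)-2\psi(p)}{\tau^2}.$$

**Definition 1.** A regulariser is *$(\beta,\rho)$-stiff* if for each $0<\tau\le\rho$ there are $\rho$-deep points $p,q$ and a vector $h$ with $\|h\|_{\mathcal C}=1$ such that
$$\psi(q)-\min\psi\ \ge\ \beta\,\psi''_\tau(p;h).$$

### Proof Outline

Low regret places two demands on a regulariser. Its range must be small, or the actions respond too slowly to a constant cost. Its curvature must be large, or the actions overreact to an alternating cost. Lemmas 1–3 show that a stiff regulariser cannot meet both demands, and has regret of order at least $\sqrt{\beta N}$.

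To prove stiffness we choose $(p,h)$ and $q$ at random. Some value of $q$ has $\psi(q)-\min\psi$ at least the *Jensen gap* $\mathbb E\psi(q)-\psi(\mathbb Eq)$. Hence it is enough to show
$$\mathbb E\psi(q)-\psi(\mathbb Eq)\ \ge\ \beta\,\mathbb E\,\psi_\tau''(p;h).\tag{2}$$
Both sides ignore affine terms and are sums over the facets. So (2) can be checked one facet at a time, without knowing the weights.

Our polytopes have coordinates $(y,z)$. The direction $h$ is a random one of the $m$ coordinates of $y$, so a given facet supplies only a $1/m$ share of curvature on average. The point $q$ varies only in $z$, and does so in a way that moves every slack. This costs little diameter because the slacks share the coordinates $z$.

### 2.1 From Stiffness to Regret

In this subsection $\mathcal C$, the regulariser and the schedule are arbitrary, and $N$ is a multiple of $4$. Normalise so that $\min\psi=0$ and $\lambda_N=1$. This changes neither the actions nor the stiffness. For $N/2\le n\le N$ we then have
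$$\tfrac12\le\lambda_n\le1,\qquad \lambda_{n+1}-\lambda_n\le\lambda_n/n\le2/N .$$

**Lemma 1.** *Suppose $R_N\le R$.*

*(a) If $x$ minimises $\psi(x)+S\cdot x$ for some $S\in N\mathcal C$, then $\psi(x)\le2R$.*

*(b) If $R\le\rho N/48$ and $p$ is $\rho$-deep, then $\psi(p)\le 2R$, and every subgradient of $\psi$ at $p$ lies in $(N/24)\,\mathcal C$.*

*Proof.* Fix $b\in\mathcal C$ and define
$$g(x)=b\cdot x-\min_{y\in\mathcal P}b\cdot y,\qquad \Lambda(s)=\min_{x\in\mathcal P}\big(\psi(x)+sg(x)\big).\tag{3}$$
The function $\Lambda$ is concave and nondecreasing with $\Lambda(0)=0$. If $x$ attains $\Lambda(s)$ then $g(x)$ is a supergradient of $\Lambda$ at $s$.

Let the first $N/2$ costs be zero and the others be $b$. For $0\le i<N/2$, the action on turn $N/2+i+1$ attains $\Lambda(s)$ for $s=i/\lambda_{N/2+i}\le2i$. By concavity its regret is at least $\frac12(\Lambda(2i+2)-\Lambda(2i))$. Summing gives $\Lambda(N)\le2R$. Taking $b=S/N$ proves (a).

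For (b), write a nonzero subgradient as $G=-\gamma b$ with $\gamma>0$ and $b$ on the boundary of $\mathcal C$. Some $h$ has $\|h\|_{\mathcal C}=b\cdot h=1$. Since $p-\rho h\in\mathcal P$ we get $g(p)\ge\rho$. The point $p$ attains $\Lambda(\gamma)$, so $\Lambda(\gamma)\ge\gamma\rho$. Concavity and monotonicity give
$$\rho\min\{\gamma,N\}\le\Lambda(N)\le\rho N/24 .$$
Hence $\gamma\le N/24$. Finally apply (a) with $S$ equal to minus a subgradient at $p$. ∎

Next we steer the actions to $p$ and test the curvature there.

**Lemma 2.** *Suppose $R_N\le R$ with $0<R\le\rho N/48$, and put $\tau=48R/N$. Then every $\rho$-deep $p$ and every $h$ with $\|h\|_{\mathcal C}=1$ satisfy*
$$\psi''_\tau(p;h)\ge\frac{N}{192R}.$$

*Proof.* Take a subgradient $G$ at $p$, and $\ell\in\mathcal C$ with $\ell\cdot h=1$. Let $\theta_n=2n\lambda_{N/2}/N$ for $0\le n\le N/2$, and $\theta_n=\lambda_n$ afterwards. Let $\epsilon_n=1$ for odd $n>N/2$, and $\epsilon_n=0$ otherwise. Choose the costs so that
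$$S_n=-\theta_nG-\tfrac12\epsilon_n\ell .$$
The increments of $\theta_n$ lie in $[0,2/N]$, so Lemma 1(b) shows the costs lie in $\mathcal C$.

Since $\theta_n\le\lambda_n$ we have $S_n/\lambda_n\in(N/24+1)\,\mathcal C\subset N\mathcal C$ for $n\geq 1$. Also $\psi(x_1)=0$. So Lemma 1(a) gives, for all $0\le n<N$,
$$G\cdot(x_{n+1}-p)\le\psi(x_{n+1})-\psi(p)\le2R .$$
For even $n\ge N/2$ we have $S_n=-\lambda_nG$ and so $x_{n+1}=p$. As $\theta_N=1$, the regret against $p$ satisfies
$$R\ \ge\ \sum_{n=0}^{N-1}(S_{n+1}-S_n)\cdot(x_{n+1}-p)\ \ge\ -2R+\frac12\sum_{n<N:\ \epsilon_n=1}\ell\cdot(x_{n+1}-p).$$
The last sum has $N/4$ terms, so one of them is at most $24R/N=\tau/2$. Fix that $n$.

Let $B(x)=\psi(x)-\psi(p)-G\cdot(x-p)\ge0$. The action $x_{n+1}$ minimises $B(x)-\ell\cdot(x-p)/(2\lambda_n)$. Comparing it with $p+\tau h$ gives
$$B(p+\tau h)\ge\frac{\tau-\tau/2}{2\lambda_n}\ge\frac\tau4 .$$
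Add $B(p-\tau h)\ge0$ and divide by $\tau^2$. ∎

**Lemma 3.** *A $(\beta,\rho)$-stiff regulariser has, under every schedule,*
$$R_N\ge\min\Big\{\frac{\rho N}{48},\ \frac{\sqrt{\beta N}}{20}\Big\}.$$

*Proof.* Call the right-hand side $R$ and suppose $R_N\le R$. Apply Definition 1 with $\tau=48R/N$. Lemmas 1 and 2 give $2R\ge\beta N/(192R)$. This contradicts $R^2\le\beta N/400$. ∎

By monotonicity of $R_N$, half this bound holds for every $N\ge4$.

### 2.2 A Ball and a Simplex

We use the following estimate for the entropy. For $|\sigma|\le s$,
$$\frac{\sigma^2}{s}\le(s+\sigma)\log(s+\sigma)+(s-\sigma)\log(s-\sigma)-2s\log s\le\frac{2\sigma^2}{s}.\tag{4}$$
It holds because the middle expression is $s\sum_{i\ge1}(\sigma/s)^{2i}/(i(2i-1))$.

The unit sphere of $\mathbb R^m$ has a $\frac12$-net with at most $5^m$ points. Its convex hull $Q$ contains the ball of radius $\frac12$. Hence $Q=\{y:u\cdot y\le1\text{ for }u\in\mathcal U\}$ for a finite set $\mathcal U$ of vectors with $\|u\|\le2$. Let $\mathcal S_k\subset\mathbb R^k$ be the probability simplex and $\bar z$ its centre. Define
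$$\mathcal P_{m,k}=\{(y,z)\in\mathbb R^m\times\mathcal S_k:\ kz_l-u\cdot y\ge0\ \text{ for all }u\in\mathcal U,\ l\le k\}.$$

**Lemma 4.** *Let $k\ge16$. The polytope $\mathcal P_{m,k}$ has dimension $m+k-1$, at most $5^m+k$ vertices, and diameter at most $2$. Every regulariser (1) on it is $\big(\frac{m\log k}{32},\frac1{4k}\big)$-stiff.*

*Proof.* The constraints say $y\in tQ$ for $t=k\min_lz_l\in[0,1]$. We can write $z=t\bar z+(1-t)z'$ with $z'\in\mathcal S_k$. So the polytope is the convex hull of $Q\times\{\bar z\}$ and the points $v_r=(0,e_r)$. All these lie within distance $1$ of $p=(0,\bar z)$, where every slack equals $1$. This gives the first sentence.

Give any redundant inequalities weight zero, and let $\eta$ be the total weight. Take $h$ to be a uniformly random coordinate vector of $\mathbb R^m$. Then $\mathbb E(u\cdot h)^2\le4/m$ for each $u\in\mathcal U$, so (4) gives
$$\mathbb E\,\psi''_\tau(p;h)\le8\eta/m .$$

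Take $q=(p+v_r)/2$ with $r$ uniform, so $\mathbb Eq=p$. Each slack at $q$ equals $(k+1)/2$ with probability $1/k$ and equals $1/2$ otherwise. Hence
$$\mathbb E\psi(q)-\psi(p)=\eta\Big(\frac{k+1}{2k}\log(k+1)-\log2\Big)\ge\frac{\eta\log k}{4}.$$
This proves (2). All slacks at $p$ and $q$ are at least $\frac12$, and their gradients have norm at most $2k$. So these points are $1/(4k)$-deep. ∎

**Proof of Theorem 2.** Take $\mathcal P_{m,k}$ with
$$m=\min\{\lfloor d/2\rfloor,\lfloor\log_5(V/2)\rfloor\},\qquad k=d+1-m.$$
Then $d/2<k\le d$, there are at most $V/2+d\le V$ vertices, and $m\log k\ge c\,\Gamma$. Lemmas 3 and 4 give $R_N\ge c\min\{N/d,\sqrt{\Gamma N}\}$. For $N\ge d^4$ the second term is the smaller. Finally use $D\le2$. ∎

### 2.3 Few Facets

The ball above needs exponentially many facets. We now confine $y$ to a small ball using only inequalities that involve a single coordinate of $y$. First we need a substitute for (4) that holds for all convex functions. It is proved in Appendix B.

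**Lemma 5.** *Let $f$ be convex on $(0,1)$, and let $A_f$ be the mass that the measure $f''$ gives to $[\frac38,\frac58]$.*

*(a) If $t$ is uniform on $[\frac7{16},\frac9{16}]$ and $|\sigma|\le\frac1{16}$, then $\mathbb E[f(t+\sigma)+f(t-\sigma)-2f(t)]\le8\sigma^2A_f$.*

*(b) If $Z$ takes finitely many values in $(0,1)$, then $\mathbb Ef(Z)-f(\mathbb EZ)\ge\frac18A_f\min\{P(Z\le\frac14),P(Z\ge\frac34)\}$.*

Fix $m=2^s$ with $s\ge2$, and write $[m]=\{1,\ldots,m\}$. The next lemma is the usual probabilistic construction of a hash family.

**Lemma 6.** *For each $M=2^i$ with $2\le i\le s$ there are $s-i+2$ maps $\pi:[m]\to[M]$ such that every $M$-element subset of $[m]$ has more than $M/4$ distinct images under one of them.*

*Proof.* A uniformly random map fails on a given subset with probability at most $\binom{M}{M/4}4^{-M}\le2^{-M}$. For independent maps, the probability that all of them fail on some common subset is at most
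$$\binom mM2^{-M(s-i+2)}\le(e2^{s-i})^M2^{-M(s-i+2)}=(e/4)^M<1.\qquad∎$$

Collect the maps for all $i$ in one list, and let $M_\pi$ be the size of the target of $\pi$. Give each map its own simplex of variables $z^\pi$, and define
$$\mathcal H_m=\Big\{(y,z):\ z^\pi\in\mathcal S_{M_\pi}\ \text{ and }\ |y_e|\le\sqrt{M_\pi}\,z^\pi_{\pi(e)}\ \text{ for all }\pi\text{ and all }e\in[m]\Big\}.$$
We measure length by $\|(y,z)\|^2=\sum_ey_e^2+\frac1s\sum_{\pi,l}(z^\pi_l)^2$. This is the standard Euclidean norm after rescaling $z$.

**Lemma 7.** *The polytope $\mathcal H_m$ has dimension between $m$ and $7m$, at most $2ms^2+6m$ facets, and diameter at most $9\sqrt s$. Every separable regulariser on it is $\big(\frac m{64},\frac1{8m\sqrt s}\big)$-stiff.*

*Proof.* There are at most $s^2$ maps, and $\sum_\pi M_\pi\le m\sum_{t\ge0}2^{-t}(t+2)=6m$. This bounds the dimension and the number of facets.

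*Diameter.* Let $(y,z)\in\mathcal H_m$ and $M=2^i$ with $2\le i\le s$. Let $w$ be the $M$-th largest of the numbers $|y_e|$. By Lemma 6, some map into $[M]$ sends the $M$ largest coordinates to more than $M/4$ indices $l$. Each such index has $z^\pi_l\ge w/\sqrt M$. The entries of $z^\pi$ sum to one, so $w\le4/\sqrt M$.

Hence the coordinates of ranks $M$ to $2M-1$ contribute at most $16$ to $\|y\|^2$. The constraints with $M_\pi=4$ give $|y_e|\le2$, so the three largest contribute at most $12$. Thus $\|y\|^2\le16s$. The coordinates $z$ contribute at most $s^2/s=s$. So $D\le2\sqrt{17s}\le9\sqrt s$.

*Stiffness.* Every separable regulariser has the form
$$\psi(y,z)=\sum_{\pi,e,\pm}f_{\pi,e,\pm}\Big(z^\pi_{\pi(e)}\pm \frac{y_e}{\sqrt{M_\pi}}\Big)+\psi_0(z)$$
with $\psi_0$ convex. Put $A=\sum_{\pi,e,\pm}A_{f_{\pi,e,\pm}}/M_\pi$.

Choose $e\in[m]$ and $t\in[\frac7{16},\frac9{16}]$ uniformly and independently. Let $p$ have $y=0$, and for each $\pi$ let $z^\pi$ put mass $t$ on $\pi(e)$ and spread the rest evenly. Let $h$ be the unit vector of the coordinate $y_e$. Only the terms with index $e$ vary along $h$. Each has argument $t$ at $p$, and moves by $\pm\tau/\sqrt{M_\pi}$. So Lemma 5(a) gives
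$$\mathbb E\,\psi''_\tau(p;h)\le8A/m .$$

Let $q$ have $y=0$, and for each $\pi$ let $z^\pi$ put mass $\frac34$ on a uniformly random index and spread the rest evenly. The argument of $f_{\pi,e,\pm}$ equals $\frac34$ with probability $1/M_\pi$, and otherwise is at most $\frac14$. Lemma 5(b) and convexity of $\psi_0$ give
$$\mathbb E\psi(q)-\psi(\mathbb Eq)\ge A/8 .$$
This proves (2). All slacks at $p$ and $q$ are at least $1/(4m)$, and a step of length $\rho$ changes a slack by at most $2\sqrt s\,\rho$. So these points are $1/(8m\sqrt s)$-deep. ∎

**Proof of Theorem 3.** Take $\mathcal H_m$. Lemmas 3 and 7 give $R_N\ge c\min\{N/(m\sqrt s),\sqrt{mN}\}$. For $N\ge d^4\ge m^4$ the second term is the smaller. Now use $m\ge d/7$ and $D\le9\sqrt{\log_2d}$. ∎

## 3 Universality and Tuning

We now return to Algorithm 1 with its schedule $\sqrt n$.

**Theorem 4.** *For every polytope, cost set $\mathcal C$ and choice of weights, the number $K=H+1/\mu$ satisfies*
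$$\frac K{194}\le\liminf_{N\to\infty}\frac{R_N}{\sqrt N}\le\sup_N\frac{R_N}{\sqrt N}\le K .$$
*Against i.i.d costs in $\mathcal C$ the pseudo-regret is at most $4500K^2/\Delta$. The optimal vertex need not be unique.*

**Theorem 5.** *Every polytope of dimension $d$ with $V$ vertices has a choice of weights with*
$$K^2\le L^2D^2\min\{d,\,8\log V\}\log(d+1).$$

The key to Theorem 4 is that the range $H$ alone controls how steeply $\psi$ can fall.

**Lemma 8.** *For all $v^*,v\in\mathcal P$ and $0<t\le1$,*
$$\psi(v^*)-\psi\big(v^*+t(v-v^*)\big)\le10Ht\log(e/t).$$

*Proof.* Let $f(t)=\psi(v^*+t(v-v^*))\in[0,H]$. Write $s_j=\phi_j(v^*)$ and $s'_j=\phi_j(v)$, and omit indices where both vanish. For $0<t<1$ we have
$$f''(t)=\sum_j\frac{\eta_j(s_j'-s_j)^2}{(1-t)s_j+ts_j'} .$$
Put $T=\sum_j\eta_j(s_j'-s_j)^2/(s_j+s_j')$. Then $T\le f''(t)\le T/\min\{t,1-t\}$. The lower bound gives
$$T/4\le f(0)+f(1)-2f(\tfrac12)\le2H .$$
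So $f''(t)\le8H/t$ for $t\le\frac12$. Convexity gives $f'(t)\geq f'(\frac12)\ge-2H$ for $t\ge\frac12$. Therefore $-f'(t)\le2H+8H\log(1/t)$ on all of $(0,1)$. Integrate from $0$ to $t$. ∎

For i.i.d costs we measure the noise by
$$Z_n=\frac2n\max_{x,y\in\mathcal P}(S_n-na)\cdot(x-y).$$

**Lemma 9.** *For $n\ge1$,*
$$a\cdot x_{n+1}-\min_{x\in\mathcal P}a\cdot x\ \le\ Z_n\mathbf 1\{Z_n\ge\Delta\}+\frac{40H}{\sqrt n}\exp\Big(-\frac{\sqrt n\,\Delta}{40H}\Big).$$

*Proof.* Write $x_{n+1}=(1-t)v^*+tv$, with $v^*$ in the hull of the optimal vertices and $v$ in the hull of the others. Then $\delta=a\cdot(v-v^*)\ge\Delta$, and the left-hand side is $t\delta$. Assume $t>0$. Compare the objective of Algorithm 1 at $x_{n+1}$ and at $v^*$, apply Lemma 8, and divide by $t$. This gives
$$\delta\le \frac{Z_n}2+\frac{10H}{\sqrt n}\log(e/t).$$

If $\delta\le Z_n$, then $t\delta\le Z_n\mathbf 1\{Z_n\ge\Delta\}$. Otherwise $t\le e^{1-2\gamma\delta}$ for $\gamma=\sqrt n/(40H)$. Since $\delta e^{1-\gamma\delta}\le1/\gamma$, we get $t\delta\le e^{-\gamma\Delta}/\gamma$. ∎

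The next lemma is proved in Appendix A.

**Lemma 10.** *We have $\|x-y\|_{\mathcal C}\le\sqrt2K$ for all $x,y\in\mathcal P$, and $\mathbb EZ_n^4\le(20K)^4/n^2$.*

**Proof of Theorem 4.** The upper bound on $R_N$ is Theorem 1. For the lower bound take $\kappa>\liminf R_N/\sqrt N$. Then $R_N\le\kappa\sqrt N$ for arbitrarily large multiples $N$ of $4$.

Fix an interior point $p$ and a vector $h$ with $\|h\|_{\mathcal C}=1$. For large such $N$, apply Lemmas 1 and 2 to the normalised regulariser $\sqrt N\psi$ with $R=\kappa\sqrt N$. They give
$$\psi(p)\le2\kappa,\qquad \psi''_\tau(p;h)\ge\frac1{192\kappa}\quad\text{for }\tau=\frac{48\kappa}{\sqrt N}.$$
Letting $N\to\infty$ shows $H\le2\kappa$ and $1/\mu\le192\kappa$. So $K\le194\kappa$.

For the pseudo-regret, Lemma 10 gives $\Delta\le\sqrt2K$, and the first turn contributes at most $\sqrt2K\le2K^2/\Delta$. For the other turns we sum Lemma 9, bounding decreasing sums by integrals. The exponential terms total at most $2(40H)^2/\Delta\le3200K^2/\Delta$. By Lemma 10 with $\sigma=20K$, the noise terms have total expectation at most
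$$\int_0^\infty\min\Big\{\frac{\sigma}{\sqrt x},\frac{\sigma^4}{x^2\Delta^3}\Big\}dx=\frac{3\sigma^2}{\Delta}=\frac{1200K^2}{\Delta}.\qquad∎$$

To tune the weights we use the directional widths $W_\ell=\max_{x,y\in\mathcal P}\ell\cdot(x-y)$.

**Lemma 11.** *For any vectors $\ell_1,\ldots,\ell_r$ spanning $\mathbb R^d$ there is a choice of weights such that, for all $h$ and all interior $x$,*
$$h^T\nabla^2\psi(x)h\ge\sum_i(\ell_i\cdot h)^2,\qquad 4H\le\log(d+1)\sum_iW_{\ell_i}^2 .$$

*Proof.* First consider one vector $\ell$. Linear programming duality gives $\alpha_j,\alpha_j'\ge0$ such that, identically in $x$,
$$\ell\cdot x-\min_{y\in\mathcal P}\ell\cdot y=\sum_j\alpha_j\phi_j(x),\qquad \max_{y\in\mathcal P}\ell\cdot y-\ell\cdot x=\sum_j\alpha_j'\phi_j(x).$$
Hence $\sum_j(\alpha_j+\alpha_j')\phi_j(x)=W_\ell$ and $2\ell=\sum_j(\alpha_j-\alpha_j')u_j$. By Cauchy–Schwarz,
$$4(\ell\cdot h)^2\le W_\ell\sum_j(\alpha_j+\alpha_j')\frac{(u_j\cdot h)^2}{\phi_j(x)} .$$

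Give facet $j$ the weight $W_\ell(\alpha_j+\alpha_j')/4$, and add these weights over $\ell_1,\ldots,\ell_r$. This proves the first inequality. It also makes $\sum_j\eta_j\phi_j(x)=\frac14\sum_iW_{\ell_i}^2$ constant, so
$$\psi(x)=\sum_j\eta_j\phi_j(x)\log\frac{\phi_j(x)}{\phi_j(x_1)} .$$
Let $x_1$ be the centroid. Each ratio is then at most $d+1$, by Minkowski's theorem in Appendix B. ∎

**Proof of Theorem 5.** Apply Lemma 11 to an orthonormal basis. Then $\mu\ge1/L^2$, so after rescaling the weights
$$K^2\le L^2\log(d+1)\sum_iW_{\ell_i}^2 .$$
The sum is at most $dD^2$ for every basis. For a uniformly random basis its mean is $\mathbb EW_g^2$, where $g$ is a standard Gaussian vector. Now $W_g$ is the largest absolute value among $\binom V2$ Gaussians of variance at most $D^2$. So Lemma 13 in Appendix A gives $\mathbb EW_g^2\le8D^2\log V$. ∎

The tuned algorithm thus has regret $O(LD\sqrt{\Gamma N})$ and pseudo-regret $O(L^2D^2\Gamma/\Delta)$. By Theorem 4, any weights with that regret bound have $K=O(LD\sqrt\Gamma)$. The next theorem shows they cannot improve the pseudo-regret bound.

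**Theorem 6.** *Take the polytope of Theorem 2 and any choice of weights. There are constant cost sequences with arbitrarily small gap $\Delta$ and pseudo-regret at least*
$$c\,\frac{(L^2D^2\Gamma)^2}{K^2\Delta}.$$

*Proof.* Take $L=1$ and use the notation of Lemma 4. Averaging the Hessian at $p$ over the coordinates of $y$ gives $1/K\le\mu\le4\eta/m$. Also $\frac1k\sum_r\psi(v_r)-\psi(p)=\eta\log k$. So for some $r$,
$$E:=\psi(v_r)\ge\eta\log k\ge\frac{m\log k}{4K}.$$

Let every cost be $a\cdot(y,z)=-\epsilon z_r$, for any $0<\epsilon\le1$. The unique optimum is $v_r$, and $\epsilon/2\le\Delta\le\epsilon$. Define $\Lambda$ by (3) with $b=a$. It is differentiable because the minimisers are unique. It satisfies $\Lambda(s)\le\epsilon s$, and $\Lambda(s)\to E$ as $s\to\infty$.

The pseudo-regret on turn $n+1$ is $\Lambda'(\sqrt n)$. Since $\Lambda'$ is nonincreasing, the total is at least
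$$\int_0^\infty2s\Lambda'(s)\,ds=2\int_0^\infty\big(E-\Lambda(s)\big)ds\ge\frac{E^2}{\epsilon}\ge\frac{E^2}{2\Delta}.$$
Finally use $m\log k\ge c\,\Gamma$ and $D\le2$. ∎

## 4 Examples with Euclidean Bounds

We begin with symmetric domains, where the analogy with Hedge is accurate.

**Theorem 7.** *Every centrally symmetric polytope with $F$ facets has a choice of weights with $K^2\le4L^2D^2\log F$. Conversely, for each $m\ge4$ there is a symmetric polytope of dimension $m+1$, with at most $4\cdot5^m$ facets, on which every separable regulariser and schedule gives $R_N\ge cLD\sqrt{mN}$ for all $N\ge m$.*

We state the lemma for the converse with a general cost set, for use again in Section 5.

**Lemma 12.** *Let $\mathcal P=\{x:w_j\cdot x\le1\text{ for all }j\}$ with all $w_j\in2\mathcal C$. Suppose some $v$ has $w_j\cdot v=\pm1$ for all $j$. Suppose a random vector $h$ has $\|h\|_{\mathcal C}=1$ and $\mathbb E(w_j\cdot h)^2\le1/m$ for all $j$. Then every separable regulariser is $(\frac m{32},\frac1{16})$-stiff.*

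*Proof.* Use the slacks $\phi_j=(1-w_j\cdot x)/2$ and put $A=\sum_jA_{f_j}$. Let $p=tv$, with $t$ uniform on $[-\frac18,\frac18]$ and independent of $h$. Lemma 5(a) gives $\mathbb E\psi''_\tau(p;h)\le2A/m$. For $q=\pm v/2$ with a uniform sign, Lemma 5(b) gives a Jensen gap of at least $A/16$. All slacks at these points are at least $\frac14$, so the points are $\frac1{16}$-deep. ∎

**Proof of Theorem 7.** After translating, $\mathcal P=\{x:|w_j\cdot x|\le1\text{ for }j\le F/2\}$. Take $x_1=0$, and give both slacks $1\pm w_j\cdot x$ the weight $\eta_j$. Then $H\le2\sum_j\eta_j$ by (4), and $\nabla^2\psi\succeq2\sum_j\eta_jw_jw_j^T$.

The two programmes below are strictly feasible, so semidefinite duality gives
$$\min\Big\{\sum_j\eta_j:\ \eta\ge0,\ \sum_j\eta_jw_jw_j^T\succeq I\Big\}=\max\big\{\operatorname{tr}Y:\ Y\succeq0,\ w_j^TYw_j\le1\text{ for all }j\big\}.$$
Let $g$ be a centred Gaussian vector with a feasible covariance $Y$. Since $\mathcal P$ lies in the ball of radius $D/2$, we have $\|g\|\le\frac D2\max_j|w_j\cdot g|$. Lemma 13 gives $\operatorname{tr}Y=\mathbb E\|g\|^2\le D^2\log F$. So the optimal weights have $H\le2D^2\log F$ and $\mu\ge2/L^2$. Rescale them as in Theorem 1.

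For the converse take $L=1$. Let $\mathcal N$ be a symmetric $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $2\cdot5^m$ points. Define the *double cone*
$$\{(y,t)\in\mathbb R^{m+1}:\ u\cdot y\pm t\le1\text{ for all }u\in\mathcal N\}.$$
It lies between the balls of radii $1/\sqrt2$ and $2$. Apply Lemma 12 with $v=(0,1)$ and $h$ a random coordinate vector of $\mathbb R^m$. Then apply Lemma 3. ∎

A polynomial loss also occurs on a familiar polytope with only $O(d)$ facets.

**Example 1.** The linear programme of Charikar (2000) for the densest subgraph problem, on the complete graph, optimises over
$$\{(y,z):\ z\in\mathcal S_n,\ \ 0\le y_{ij}\le\min\{z_i,z_j\}\text{ for }i<j\}.$$
Since $\sum y_{ij}^2\le\sum_{i<j}z_iz_j\le\frac12$, the diameter is at most $2$. We claim every choice of weights has $R_N\ge cL\sqrt{nN}$ for $N\ge n^3$.

Take $L=1$ and let $\eta$ be the total weight of the slacks $y_{ij}$, $z_i-y_{ij}$ and $z_j-y_{ij}$. Choose a pair $ij$ uniformly. Let $p$ have $z=\frac14(e_i+e_j)+\frac12\bar z$ and $y_{ij}=\frac18$, with the other coordinates of $y$ equal to $\frac1{4n}$. Let $h$ be the unit vector of $y_{ij}$. The three slacks that vary along $h$ are at least $\frac18$, so (4) gives $\mathbb E\psi''_\tau(p;h)\le16\eta/\binom n2$.

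Let $q$ have $z=\bar z$, with the coordinates of $y$ all equal to $\frac1{4n}$ or all equal to $\frac3{4n}$, each with probability one half. By (4) the Jensen gap is at least $\eta/(16n)$. All slacks at $p$ and $q$ are at least $\frac1{4n}$. So $\psi$ is $(\frac{n-1}{512},\frac1{8n})$-stiff, and Lemma 3 proves the claim.

**Example 2.** Anderson and Leith study the simplex, cube, Birkhoff polytope and (signed) permutahedron. In each, every coordinate ranges over an interval of the same length $w$, and its lower bound defines a facet once $d,n\ge3$. Give these facets weight $w$, and let $x_1$ be the average of the vertices. Then $\nabla^2\psi\succeq I$.

On the simplex $H=\log d$, and on the Birkhoff polytope $H=n\log n$. In the other cases each weighted slack equals $w/2$ at $x_1$, so $H\le dw^2/2$.

| Polytope | Gradient Descent | Best-tuned Barrier |
|---|---|---|
| Simplex | $O(1)$ | $O(\log d)$ |
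| Cube | $O(d)$ | $O(d)$ |
| Birkhoff, $n\times n$ | $O(n)$ | $O(n\log n)$ |
| (Signed) permutahedron | $O(d^3)$ | $O(d^3)$ |
| Densest subgraph | $O(1)$ | $\Omega(\sqrt d)$ |
| $\mathcal H_m$ | $O(\log d)$ | $\Omega(d)$ |
| Double cone | $O(1)$ | $\Theta(d)$ |
| $\mathcal P_{m,m}$ | $O(1)$ | $\Theta(d\log d)$ |

*Table 1: Order of $R_N^2/(L^2N)$ for large $N$ under Euclidean bounds.*

### 4.1 Discussion

On the first four rows the two bounds agree up to a logarithm. There each coordinate has a facet that depends on that coordinate alone. On the last four rows the regulariser can gain curvature in $y$ only through slacks that all fluctuate together, and the costs of the separate directions add up.

## 5 Intrinsic Bounds on the Cost Vectors

Anderson and Leith also use the cost set $\mathcal C=\{b:W_b\le L_\infty\}$. There Gradient Descent has regret at most $3L_\infty(D/W)\sqrt N$, where $W=\min_{\|\ell\|=1}W_\ell$ is the width. Hedge has regret $O(L_\infty\sqrt{N\log V})$. Theorem 4 applies to this cost set unchanged.

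**Theorem 8.** *Under intrinsic bounds the following hold.*

*(a) Every polytope has a choice of weights with $K^2\le L_\infty^2\,d\log(d+1)$.*

*(b) For $d\ge32$ there is a polytope on which every choice of weights gives $R_N\ge cL_\infty\sqrt{Nd\log d}$ for all $N\ge d^4$.*

*(c) For $N\ge d\ge5$, every separable regulariser and schedule gives $R_N\ge cL_\infty\sqrt{dN}$ on the double cone, where $D/W\le3$. The same holds on the cross-polytope, where $V=2d$.*

*Proof.* (a) Take $\ell_i\in\mathcal C$ and $c_i$ from John's theorem in Appendix B. Lemma 11 for the vectors $\sqrt{c_i}\,\ell_i$ gives $\mu\ge1$ and $4H\le L_\infty^2d\log(d+1)$. Rescale as in Theorem 1.

(b) Costs of Euclidean norm at most $L_\infty/D$ lie in $\mathcal C$. Apply Theorem 2 with $V=3^d$.

(c) For the double cone, argue as in (b) using Theorem 7. For the cross-polytope take $L_\infty=2$, so that $\mathcal C=[-1,1]^d$ and $\|\cdot\|_{\mathcal C}$ is the $\ell_1$-norm. The $w_j$ are the sign vectors. Apply Lemmas 12 and 3 with $m=d$, $v=e_1$ and $h$ uniform on $\{\pm1/d\}^d$. ∎

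## 6 Examples with Intrinsic Bounds

We keep the weights of Example 2. On the Birkhoff polytope, duality writes each $b\in\mathcal C$ as
$$b\cdot x-\min_{y\in\mathcal P}b\cdot y=\sum_{i,j}\alpha_{ij}x_{ij},\qquad \alpha_{ij}\ge0 .$$
The left-hand side is at most $L_\infty$. Some vertex has $x_{ij}=1$, so $\alpha_{ij}\le L_\infty$. Cauchy–Schwarz gives
$$(b\cdot h)^2\le\Big(\sum\alpha_{ij}^2x_{ij}\Big)\Big(\sum\frac{h_{ij}^2}{x_{ij}}\Big)\le L_\infty^2\,h^T\nabla^2\psi(x)h .$$
Hence $K^2\le4L_\infty^2\,n\log n$ after rescaling. The same argument gives $K^2\le4L_\infty^2\log d$ on the simplex.

For the other polytopes use $\|b\|\le L_\infty/W$. The cube has $W=2$. On either permutahedron, a unit linear functional of a uniformly random vertex has variance at least $d^2/12$. So the variance argument of Anderson and Leith gives $W\ge d/\sqrt3$.

| Polytope | Gradient Descent | Hedge | Best-tuned Barrier |
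|---|---|---|---|
| Simplex | $O(d)$ | $O(\log d)$ | $O(\log d)$ |
| Cube | $O(d)$ | $O(d)$ | $O(d)$ |
| Birkhoff, $n\times n$ | $O(n^2)$ | $O(n\log n)$ | $O(n\log n)$ |
| (Signed) permutahedron | $O(d)$ | $O(d\log d)$ | $O(d)$ |
| Cross-polytope | $O(d)$ | $O(\log d)$ | $\Omega(d)$ |

*Table 2: Order of $R_N^2/(L_\infty^2N)$ for large $N$ under intrinsic bounds.*

### 6.1 Discussion

On all five polytopes of Anderson and Leith, Barrier matches the better of the other two bounds. On the Birkhoff polytope it has pseudo-regret $O(L_\infty^2\,n\log (n)/\Delta)$ with $n^2$ entropy terms, where Hedge uses $n!$. Theorem 8(c) shows that in general it matches neither algorithm.

## 7 Computational Cost

The weights in Theorem 5 come from the dual solutions of $2d$ linear programmes. By Markov's inequality, a random basis achieves twice the stated bound with probability at least one half. The centroid can be replaced by any point with $\phi_j(x_1)\ge\max_{\mathcal P}\phi_j/(d+1)$ for all $j$, and $F+1$ further linear programmes find such a point.

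Each turn then requires a convex minimisation in $d$ variables, with gradients costing $O(dF)$. So Barrier is practical when $F$ is small. Theorem 3 shows this condition does not ensure good regret.

### 7.1 Other Facet Functions

We have not determined the exact logarithmic factor in two cases. For general separable regularisers, the worst case of $R_N/(LD\sqrt N)$ under the best tuning lies between $c\sqrt d$ and $C\sqrt{d\log d}$. With $O(d\log^2d)$ facets it lies between $c\sqrt{d/\log d}$ and $C\sqrt{d\log d}$.

### 7.2 Beyond the Facets

Our lower bounds concern regularisers built from the facets and fixed before the costs arrive. They do not cover weights that adapt to the costs, or extended formulations. Nor can they extend to arbitrary redundant inequalities, since the entropy of a very large box around $\mathcal P$ converges after rescaling to the quadratic regulariser. It would be interesting to know whether adaptive weights on the true facets can remove the dependence on dimension.

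## References

- D. Anderson and D. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739, 2020.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39, 2014.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX, 2000.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming* 67, 1994.
- Z. Fan, A. Maiti, K. Jamieson, L. Ratliff and G. Farina. On the universal near optimality of Hedge in combinatorial settings. NeurIPS, 2025.
- K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
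- S. Gupta, J. Moondra and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
- D. Helmbold and M. Warmuth. Learning permutations with exponential weights. *JMLR* 10, 2009.
- E. Johnson, D. Martínez-Rubio, C. Pike-Burke and P. Rebeschini. On the necessity of adaptive regularisation: optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.
- W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. COLT, 2010.
- D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019.
- J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR* 20, 2019.
- A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86, 1999.
- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.
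- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- J. Weed. An explicit analysis of the entropic penalty in linear programming. COLT, 2018.

## Appendix A: Probability

**Proof of Lemma 10.** Strong convexity gives $\frac\mu2\|x-x_1\|_{\mathcal C}^2\le H$. Since $4H/\mu\le K^2$ we get $\|x-x_1\|_{\mathcal C}\le K/\sqrt2$. This proves the first claim.

The vectors $\xi_i=(a_i-a)/2$ lie in $\mathcal C$. Let $x_i^+$ and $x_i^-$ be the actions of Algorithm 1 on the costs $\xi_i$ and $-\xi_i$ respectively. Adding the two bounds from Theorem 1 gives
$$\frac{nZ_n}4\le2K\sqrt n+X_n,\qquad X_n=\sum_{i=1}^n\xi_i\cdot(x_i^--x_i^+).$$

The actions $x_i^\pm$ depend only on earlier costs, so $X_n$ is a martingale. Its increments are at most $\sqrt2K$ in absolute value. The Azuma–Hoeffding inequality gives $P(|X_n|>t)\le2e^{-t^2/(4K^2n)}$. Integrating against $4t^3$ gives $\mathbb EX_n^4\le64K^4n^2\le(3K\sqrt n)^4$. So the nonnegative variable $nZ_n/4$ has $L^4$-norm at most $5K\sqrt n$. ∎

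**Lemma 13.** *Centred Gaussians $X_1,\ldots,X_r$ with variances at most $\sigma^2$ satisfy $\mathbb E\max_iX_i^2\le4\sigma^2\log(\sqrt2\,r)$.*

*Proof.* By Jensen's inequality,
$$\exp\Big(\frac{\mathbb E\max_iX_i^2}{4\sigma^2}\Big)\le\sum_i\mathbb E\,e^{X_i^2/(4\sigma^2)}\le\sqrt2\,r.\qquad∎$$

## Appendix B: Convex Geometry

We use two classical results.

**Minkowski's centroid theorem** (see Bonnesen and Fenchel, 1934). If an affine function $\phi$ is nonnegative on a convex body in $\mathbb R^d$ with centroid $x_1$, then $\phi\le(d+1)\phi(x_1)$ on the body.

**John's theorem** (see Ball, 1997). If $\mathcal C\subset\mathbb R^d$ is an origin-symmetric convex body, there are finitely many $\ell_i\in\mathcal C$ and $c_i>0$ with $\sum_ic_i=d$ and $\|h\|_{\mathcal C}^2\le\sum_ic_i(\ell_i\cdot h)^2$ for all $h$. The $\ell_i$ are contact points of $\mathcal C$ with its enclosing ellipsoid of least volume.

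**Proof of Lemma 5.** On a compact subinterval of $(0,1)$, a convex function is an affine function plus the integral of the hinges $f_r(t)=(t-r)_+$ against the measure $f''(dr)$. Both claims are linear in $f$ and ignore affine terms. So it is enough to check them for $f_r$.

For (a), the second difference of $f_r$ at $t$ is $(|\sigma|-|t-r|)_+$. Its integral over $\mathbb R$ is $\sigma^2$. It vanishes on $[\frac7{16},\frac9{16}]$ unless $r\in[\frac38,\frac58]$. Since $t$ has density $8$, the claim follows.

For (b), the Jensen gap of $f_r$ is
$$\mathbb E(Z-r)_+-(\mathbb EZ-r)_+=\min\{\mathbb E(Z-r)_+,\ \mathbb E(r-Z)_+\}.$$
This is always nonnegative. For $r\in[\frac38,\frac58]$ the two expectations are at least $\frac18P(Z\ge\frac34)$ and $\frac18P(Z\le\frac14)$ respectively. ∎

## Appendix C: Worst-Case Regret for the Barrier Algorithm

**Proof of Theorem 1.** For $n\ge0$ let $\lambda_n=\max\{1,\sqrt n\}$ and $\Phi_n=\min_x(\lambda_n\psi(x)+S_n\cdot x)$. The minimiser is $x_{n+1}$, and $\Phi_0=0$. Take $x\in\mathcal P$ and put $r=\|x-x_{n+1}\|_{\mathcal C}$. Since $\psi$ is nonnegative and $\mu$-strongly convex,
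$$\lambda_{n+1}\psi(x)+S_{n+1}\cdot x\ \ge\ \Phi_n+\frac{\mu\lambda_n}2r^2+b_{n+1}\cdot x_{n+1}-r .$$
Minimising gives $\Phi_{n+1}\ge\Phi_n+b_{n+1}\cdot x_{n+1}-1/(2\mu\lambda_n)$. Sum over $0\le n<N$ and use $\sum_{n<N}1/\lambda_n\le2\sqrt N$. For every $y\in\mathcal P$ we get
$$\sum_{n=1}^Nb_n\cdot x_n\le\Phi_N+\frac{\sqrt N}\mu\le S_N\cdot y+\Big(H+\frac1\mu\Big)\sqrt N .$$

Multiplying the weights by $t$ multiplies both $H$ and $\mu$ by $t$. The choice $t=1/\sqrt{H\mu}$ gives $K^2=4H/\mu$. ∎
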